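\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Last Iterate of AdaBoost Approaches Stationarity\\ at the Worst-Case Rate $k^{-3/16}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge of AdaBoost is the $\ell_\infty$ norm of the gradient of the log-exponential loss. On non-separable data with $m$ examples, the smallest of the first $k$ edges is $O(\sqrt{\ln(m)/k})$. We determine how much of this guarantee holds for the $k$th edge itself. With the classical line-search step-size, its worst-case order is exactly $\min\{1,(\ln^3(m)/k)^{3/16}\}$ once $m$ exceeds a fixed polynomial in $k$. With shrinkage $\nu\in(0,1]$, the exponent of $1/k$ is $(2-\nu)(4-\nu)/16$, and the upper and lower bounds again match up to constant factors. The lower bounds use binary classifiers, uniform initial weights, and an exact weak learner that never faces a tie.
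\end{abstract}

\section{Introduction}
AdaBoost~\cite{FS} is a greedy coordinate descent method for the log-exponential loss $L(\cdot)$. When the data are not separable, a natural measure of its progress is $\|\nabla L(\lambda^k)\|_\infty$, which equals the edge of the best base classifier under the current weights. Freund, Grigas and Mazumder~\cite{FGM} bound this quantity by identifying AdaBoost with Mirror Descent. For non-separable data and a suitable constant step-size, their Theorem~3.2 gives
\begin{equation}\label{best}
\min_{0\le s<k}\|\nabla L(\lambda^s)\|_\infty\le\sqrt{\frac{2\ln m}{k}}\ ,
\end{equation}
and the same bound holds for the classical line-search step-size. The bound depends on the data only through $\ln m$. However, it concerns the best iterate, whereas a run of $k$ iterations returns the last one.

In this paper we ask whether the minimum in \eqref{best} can be removed. For the constant step-size, a standard argument removes it at the cost of a factor $\ln k$. For the line-search we show that the cost is polynomial, and we determine its exact order. More generally, let the line-search step be multiplied by a shrinkage factor $\nu\in(0,1]$, as in~\cite{Friedman,Tel13}, and define
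\begin{equation}\label{rate}
\Psi_\nu(k,m):=\min\left\{1,\ \left(\frac{(\ln m)^{2+\nu}}{k^{2-\nu}}\right)^{(4-\nu)/16}\right\}.
\end{equation}
We prove that $\|\nabla L(\lambda^k)\|_\infty=O(\Psi_\nu(k,m))$ on every non-separable data set (Theorem~\ref{upper}). Our main result is a construction that attains this order whenever $m\ge(k+1)^C$ (Theorem~\ref{lower}).

\subsection*{Related Work and Contributions}
Two lines of work bear on these results.\medskip

\noindent\textbf{AdaBoost on Non-Separable Data:} Mukherjee, Rudin and Schapire~\cite{MRS} and Telgarsky~\cite{Tel12} bound the optimality gap of the loss without a weak learning assumption. For $\nu=1$, the $O(1/k)$ gap of~\cite{MRS} implies that the $k$th edge is $O(k^{-1/2})$, but with a constant that depends on the data. Their other upper bound depends on the norm of a reference classifier. The lower bounds of Klein and Young~\cite{KY} and Gr{\o}nlund, Larsen and Mathiasen~\cite{GLM} concern the margin of a sparse combination, and are of square-root order. We know of no earlier bound on the last edge under line-search that is polylogarithmic in $m$ and otherwise independent of the data, and of no earlier example that rules out \eqref{best} for the last iterate.\medskip

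\noindent\textbf{Last Iterates of First-Order Methods:} For the usual prescribed step-sizes, the last iterate of subgradient descent loses a logarithmic factor; see Shamir and Zhang~\cite{SZ}, Harvey et al.~\cite{HLPR}, and Zamani and Glineur~\cite{ZG1}. The closest work to ours is the study by Zamani and Glineur~\cite{ZG2} of Polyak's step-size in Euclidean space, where the exponent $1/4$ appears together with an example attaining it. As noted in~\cite{FGM}, this is the step-size of Forward Stagewise regression.

We borrow two ideas from this literature. Lemma~\ref{jensen} uses an earlier iterate as the reference point, as in~\cite{SZ}. Lemma~\ref{short} tracks a moving convex combination, in the spirit of~\cite{ZG1,ZG2}; it and Lemma~\ref{urn} are counterparts, for sign matrices, of the Euclidean $1/4$ phenomenon. Prescribing a trajectory and then building data that produce it is also the strategy of lower bounds for matching pursuit~\cite{KS}. Our proofs do not invoke any theorem from these papers.

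The new feature is that AdaBoost has two regimes. Take $\nu=1$ and look back $j$ iterations from the last one. While the step-sizes in this window sum to less than one, the geometry is nearly Euclidean, and the edge can fall off like $j^{-1/4}$ but no faster. Over longer windows, examples of very small weight can become influential, and the edge can fall off like $j^{-1/3}$. The exponent $3/16$ results from joining the two regimes, and our construction is extremal in both.

\subsection{Notation}
We fix $\nu\in(0,1]$ and put
\[
\beta:=1-\nu/2,\qquad \gamma:=\nu/(2-\nu),\qquad\text{so that}\quad \beta=1/(1+\gamma)\ \text{ and }\ 0<\gamma\le1 .
\]
The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\nu$ and may change from line to line. The expectation of $X$ under a probability measure $W$ is written $W[X]$.

\section{AdaBoost and the Log-Exponential Loss: A Brief Review}
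Examples $(x_i,y_i)$, $i=1,\dots,m$, and binary base classifiers $h_j$ define a sign matrix $A_{ij}:=y_ih_j(x_i)$, and every sign matrix arises in this way. As in~\cite{FGM}, the set of columns is closed under negation. The edge of a distribution $w$ on the rows, and the log-exponential loss, are
\[
f(w):=\|A^\top w\|_\infty,\qquad L(\lambda):=\ln\Big(\frac1m\sum_{i=1}^m e^{-(A\lambda)_i}\Big).
\]
We call $A$ \emph{non-separable} if no $\lambda$ satisfies $A\lambda>0$. In that case $L\ge-\ln m$ everywhere. The weights in Algorithm~\ref{ada} satisfy $\nabla L(\lambda^s)=-A^\top w^s$, so $f(w^s)=\|\nabla L(\lambda^s)\|_\infty$.

\begin{algorithm}
\caption{AdaBoost with line-search and shrinkage $\nu$ (classical AdaBoost is $\nu=1$)}\label{ada}
\begin{algorithmic}
\STATE Start from $\lambda^0=0$. For $s=0,1,\dots$:
\STATE 1. Let $w^s$ be the distribution with $w^s_i\propto\exp(-(A\lambda^s)_i)$.
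\STATE 2. Select a column $A_j$ with $(w^s)^\top A_j=f(w^s)$.
\STATE 3. Obtain $\lambda^{s+1}$ by adding $\nu\artanh f(w^s)$ to coordinate $j$ of $\lambda^s$.
\end{algorithmic}
\end{algorithm}

With an edge $r\in(0,1)$ we associate $\varphi:=\artanh r$ and
\[
\alpha:=\nu\varphi,\qquad \bar r:=\tanh(\varphi-\alpha),\qquad \delta:=\int_{\varphi-\alpha}^{\varphi}\tanh x\,dx,\qquad t:=\frac{r-\bar r}{1-\bar r^2}\ .
\]
For $a=\pm1$ we have
\begin{equation}\label{factor}
g(a):=e^{\alpha a-\delta}=\frac{1+ra}{1+\bar ra}=1+t(a-\bar r)\le1+r .
\end{equation}
Since $rx/\varphi\le\tanh x\le r$ on $[0,\varphi]$, we also have
\begin{equation}\label{onestep}
\nu r^2/2\le\beta\alpha r\le\delta\le\alpha r,\qquad 0<t\le\min\{r,\ \nu r+r^3\}.
\end{equation}
For $r\le1/2$, both $\alpha$ and $t$ are $\nu r+O(r^3)$, while $\bar r=(1-\nu)r+O(r^3)$ and $\delta=\beta\alpha r+O(r^4)$. If a sign variable $a$ has mean $r$, then $1/g(a)$ has mean one. Hence an iteration that selects a column $a$ with edge $r$ divides the weights by $g(a)$ and decreases $L$ by $\delta$.

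It is convenient to \emph{number the iterations backwards}. Fix $k$ and a non-separable $A$ with $f(w^k)>0$. All earlier edges then lie in $(0,1)$, because a zero edge freezes the algorithm. Put $W_j:=w^{k-j}$ for $-1\le j\le k$. For $j\ge0$ let $a_j$ be the column selected at $W_j$, viewed as a random variable on the rows, and let $r_j:=W_j[a_j]$. Thus $r_0$ is the last edge. Let $\alpha_j,\bar r_j,\delta_j,t_j,g_j$ be associated with $r_j$. Then
\begin{equation}\label{tilt}
W_j=g_j(a_j)W_{j-1},\qquad W_{j-1}[a_j]=\bar r_j,\qquad W_j[X]=W_{j-1}[X]+t_j\Cov_{j-1}(X,a_j),
\end{equation}
where a subscript on $\Cov$ or $\Var$ indicates the measure. Finally, let
\[
P_j:=\sum_{i=0}^j\alpha_i,\qquad\Lambda_j:=\sum_{i=0}^j\delta_i .
\]

\begin{lemma}\label{jensen}
We have $\Lambda_k\le\ln m$, and $\Lambda_j\le r_jP_j$ for $0\le j\le k$.
\end{lemma}
\begin{proof}
First, $\Lambda_k=-L(\lambda^{k+1})\le\ln m$. Next, by Jensen's inequality and the greedy choice of $a_j$,
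\[
\Lambda_j=-\ln W_j\Big[e^{-\sum_{i\le j}\alpha_ia_i}\Big]\le\sum_{i\le j}\alpha_iW_j[a_i]\le r_jP_j .\qedhere
\]
\end{proof}

For $\nu=1$, the first assertion and \eqref{onestep} give \eqref{best}. For later comparison, we record what the argument of~\cite{SZ} gives for the step-size of~\cite{FGM}.

\begin{proposition}\label{constant}
If Step 3 uses the constant step-size $\alpha=\sqrt{2\ln(m)/k}$ and $A$ is non-separable, then $f(w^k)\le\alpha(3+\ln k)/2$.
\end{proposition}
\begin{proof}
Lemma~\ref{jensen} still holds if $\delta_j$ denotes the decrease of $L$, and Hoeffding's lemma gives $\delta_j\ge\alpha r_j-\alpha^2/2$. So the average $S_j$ of $r_0,\dots,r_j$ satisfies $S_k\le\alpha$ and $S_j\le r_j+\alpha/2$. Now sum $S_{j-1}-S_j=(S_j-r_j)/j\le\alpha/(2j)$ over $j=1,\dots,k$.
\end{proof}

\section{A Guarantee for the Last Iterate}
We show that a large final edge forces the earlier edges to be large as well, which exhausts the budget $\Lambda_k\le\ln m$. Over short windows this requires more than Lemma~\ref{jensen}.

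\begin{lemma}\label{short}
If $1\le j\le k$ and $P_{j-1}<1$, then $r_j\ge c\,r_0\,j^{-\nu/4}$.
\end{lemma}
\begin{proof}
We construct convex combinations $z_i$ of $a_0,\dots,a_i$, starting from $z_0=a_0$, whose means $\mu_i:=W_i[z_i]$ decrease slowly. Given $z=z_{i-1}$ with $\mu_{i-1}>0$, put
\[
v:=\Var_{i-1}(z),\qquad\kappa=\kappa_i:=\max\{0,-\Cov_{i-1}(z,a_i)\},\qquad\text{so that }\kappa^2\le v\le1 .
\]
If $\kappa=0$, let $z_i=z$. Otherwise let $z_i=(1-\theta)z+\theta a_i$ with $\theta=(v+\kappa)/(1+v+2\kappa)$, which gives $\Var_{i-1}(z_i)\le v-(v+\kappa)^2/(1+v+2\kappa)=(v-\kappa^2)/(1+v+2\kappa)$. In both cases
\begin{equation}\label{vardrop}
\Var_{i-1}(z_i)\le\min\{v-\kappa^2/4,\ v/(1+4\kappa)\};
\end{equation}
the second bound reduces to $(v-\kappa)^2+4\kappa^3\ge0$. With $\kappa':=\kappa t_i/r_i\le\kappa$, we claim that
\begin{equation}\label{meandrop}
\mu_i\ge\mu_{i-1}/(1+\kappa')\ge\mu_{i-1}\exp(-\nu\kappa_i-r_i^2).
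\end{equation}
The second inequality follows from \eqref{onestep}. The first is immediate from \eqref{tilt} if $\kappa=0$. If $\kappa>0$, greediness gives $r_i\ge W_i[z]=\mu_{i-1}-r_i\kappa'$, that is, $r_i\ge\mu_{i-1}/(1+\kappa')$. Moreover
\[
\mu_i=(1-\theta)\mu_{i-1}+r_i\big(\theta-(1-\theta)\kappa'\big),
\]
and the coefficient of $r_i$ is nonnegative because $\theta/(1-\theta)=(v+\kappa)/(1+\kappa)\ge\kappa$. Substituting the bound on $r_i$ proves \eqref{meandrop}.

Let $S_i:=\Var_i(z_i)/\prod_{l=1}^i(1+r_l)$. By \eqref{factor}, $\Var_i\le(1+r_i)\Var_{i-1}$, and by hypothesis $\sum_{i<j}r_i\le1/\nu$. So \eqref{vardrop} gives
\[
S_0\le1,\qquad S_i\le S_{i-1}-c\kappa_i^2,\qquad S_i\le S_{i-1}/(1+4\kappa_i)\qquad(1\le i\le j).
\]
In particular $\sum_{l<i\le j}\kappa_i^2\le CS_l$ for every $l\le j$. Let $l\le j$ be the first index with $S_l\le1/j$, or $l=j+1$ if there is none. Then $\prod_{1\le i<l}(1+4\kappa_i)\le j$, and $\ln(1+4\kappa)\ge4\kappa-8\kappa^2$ yields $\sum_{1\le i<l}\kappa_i\le\frac14\ln j+C$. If $l\le j$, the remaining $\kappa_i$ sum to at most $1+\sqrt{CjS_l}\le C$ by the Cauchy--Schwarz inequality. Hence \eqref{meandrop} gives $r_j\ge\mu_j\ge c\,r_0j^{-\nu/4}$.
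\end{proof}

\begin{theorem}\label{upper}{\bf (Last-Iterate Complexity of AdaBoost)}
For every non-separable $A$ with $m$ rows and every $k\ge1$, Algorithm~\ref{ada} satisfies $\|\nabla L(\lambda^k)\|_\infty\le C\,\Psi_\nu(k,m)$.
\end{theorem}
\begin{proof}
Let $\varepsilon:=r_0>0$. Let $J$ be the first index with $P_J\ge1$, or $J=k+1$ if there is none. For $j<J$, Lemma~\ref{jensen} gives $r_j\ge\Lambda_j\ge\nu\varepsilon^2/2$. Since $\alpha_j\ge\nu r_j$, it follows that $J\le C\varepsilon^{-2}$.

Suppose that $J\le k$, and put $G_j:=\Lambda_j/P_j^\beta$. We first show that
\begin{equation}\label{junction}
G_J\ge\Gamma:=c\,\varepsilon^{4/(4-\nu)},\qquad\text{where we may take }c\le1/8 .
\end{equation}
If $\alpha_J>1$, then $P_J\le2\alpha_J$ and $\delta_J\ge c\alpha_J$, so $G_J\ge c$. Otherwise $P_J\le2$ and $\delta_j\ge c\alpha_j^2$ for all $j\le J$, so $\Lambda_J\ge c/(J+1)$ by the Cauchy--Schwarz inequality. Lemma~\ref{short} gives $\Lambda_J\ge c\varepsilon^2(J+1)^\beta$. Together these imply $\Lambda_J^{1+\beta}\ge c\varepsilon^2$, which is \eqref{junction}.

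Next we show that $G_j\ge\Gamma/e$ for $J\le j\le k$. Consider an index $i>J$ with $G_i<\Gamma$, and put $x:=\alpha_i/P_i$ and $y:=\delta_i/\Lambda_i$. Then $G_i/G_{i-1}=(1-x)^\beta/(1-y)$, and $y\ge\beta x$ by \eqref{onestep} and Lemma~\ref{jensen}. If $y\ge x$, the ratio is at least one. If $y<x$, then $\beta r_i\le\delta_i/\alpha_i<\Lambda_i/P_i\le G_i<1/8$. Thus $x\le\alpha_i\le1/2$, and
\[
\ln(G_i/G_{i-1})\ge\beta\big(\ln(1-x)+x\big)\ge-x^2\ge-\big(1/P_{i-1}-1/P_i\big).
\]
Summing from the last index not exceeding $j$ at which $G\ge\Gamma$ proves the claim.

Lemma~\ref{jensen} now gives $r_j\ge\Lambda_j/P_j=G_j^{1/\beta}\Lambda_j^{-\gamma}\ge c\,\Gamma^{1/\beta}(\ln m)^{-\gamma}$ for $J\le j\le k$. Since $\sum_jr_j^2\le C\ln m$, there are at most $C(\ln m)^{1+2\gamma}\Gamma^{-2/\beta}$ such indices. Therefore, whether or not $J\le k$,
\[
k\le C\varepsilon^{-2}+C(\ln m)^{\frac{2+\nu}{2-\nu}}\ \varepsilon^{-\frac{16}{(2-\nu)(4-\nu)}} .
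\]
The second term dominates up to a constant, since $m\ge2$ and $\varepsilon\le1$. Solving for $\varepsilon$ completes the proof.
\end{proof}

\section{Data Sets that Attain the Guarantee}
We first construct a run of AdaBoost on an abstract probability space, and then convert it to a finite data set.

Given numbers $r_0,r_1,\ldots\in(0,1/4]$, a \emph{scheme} is a probability measure $W_{-1}$, carrying sign variables $a_0,a_1,\dots$, such that every $W_j:=g_j(a_j)W_{j-1}$ has total mass one. Equivalently, $W_{j-1}[a_j]=\bar r_j$ for all $j$. In a scheme, \eqref{tilt} holds and $W_j[a_j]=r_j$. A mixture of schemes is a scheme whose mixing weights do not vary with $j$. A product of schemes on consecutive ranges of indices is also a scheme. Read from $j=k$ down to $j=0$, a scheme is a run of AdaBoost provided that $|W_j[a_i]|\le r_j$ for all $i$ and $j$.

\begin{proposition}\label{scheme}
There is a constant $\omega\in(0,1)$ such that for all $0<\rho\le\omega$ and $k\ge1$ there is a scheme on the indices $0,\dots,k$ with:
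\begin{enumerate}
\item[(a)] $r_0\ge c\rho^{1-\nu/4}$;
\item[(b)] $|W_j[a_i]|\le r_j-c\rho^2/(k+1)^2$ for all distinct $i,j\in\{0,\dots,k\}$;
\item[(c)] $\Lambda_k\le C\rho(1+k\rho)^{(2-\nu)/(2+\nu)}$;
\item[(d)] $W_k[(dW_j/dW_k)^2]\le(k+1)^Ce^{C\Lambda_k}$ for $0\le j\le k$.
\end{enumerate}
\end{proposition}

The scheme is a mixture of a main part $M$ and a reserve $R$:
\[
W=(1-p)M+pR,\qquad p:=2(1+\sigma)\rho,\qquad\sigma:=\nu/20 .
\]
The idea is as follows. On an opening segment of about $1/\rho$ indices, the signs under $M$ are weakly negatively correlated, which makes Lemma~\ref{short} tight. After that they come in cancelling pairs, which leaves $a_i$ with mean about $\beta r_i$ at all later indices $j$. This eventually exceeds $r_j$. The reserve removes the excess with a small group of strongly biased examples, and the group is continually replaced as $r_j$ decreases.

We use constants $K,K',q$ that depend only on $\nu$, then a large integer $h_0$, and finally a small $\omega$. During the construction, implied constants do not depend on $h_0$ or $\omega$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in all other variables, by taking $h_0$ large and then $\omega$ small.

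\subsection{The Opening Segment}
Define
\begin{equation}\label{cj}
c_0:=\frac19,\qquad\theta_j:=\frac{2c_j}{1+3c_j},\qquad c_{j+1}:=(1-2\theta_j)c_j .
\end{equation}
Then $1/c_{j+1}=1/c_j+4/(1-c_j)$. Hence $4(j+1)\le1/c_j\le9(j+1)$ and $1/c_j=4j+O(\ln(j+2))$. The opening segment consists of the indices $0,\dots,n$, where $n:=\lfloor\omega/\rho\rfloor$. Its edges are
\begin{equation}\label{openedges}
r_n:=\rho,\qquad r_{j-1}:=r_j(1+\nu c_j-Kr_j).
\end{equation}
By downward induction, each factor in \eqref{openedges} lies in $[1,1+c_j]$. Indeed, such factors give $r_i\le r_j\big(\frac{j+1}{i+1}\big)^{1/4}$ for $i\le j\le n$. Thus $(i+1)r_i\le2\omega$ and $r_i=o(1)c_i$, so the next factor also lies in this range. It follows that
\begin{equation}\label{opensums}
\sum_{j\le n}r_j=o(1),\qquad\sum_{i\le j}r_i^2=o(1)\,r_j\quad(j\le n),\qquad\ln(r_0/\rho)=\frac\nu4\ln n+O(1).
\end{equation}
Lemma~\ref{urn} in the Appendix supplies a scheme $M$ on this segment such that, for $0\le i<j\le n$,
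\begin{equation}\label{urnprops}
M_j[a_i]-M_{j-1}[a_i]=-\nu c_jr_j+O(r_j^2),\qquad0\le M_i[a_j]\le\bar r_j+\tfrac23\nu r_j ,
\end{equation}
where the implied constant does not depend on $K$.

\begin{lemma}\label{opening}
Let $K$ be large enough. For every scheme $R$ with edges \eqref{openedges}, the mixture $W=(1-p)M+pR$ satisfies, for $0\le i<j\le n$,
\[
0\le W_j[a_i]\le r_j-r_j^2,\qquad|W_i[a_j]|\le(1-\nu/4)r_i .
\]
\end{lemma}
\begin{proof}
By \eqref{tilt}, step $j$ changes the mean of any sign under $R$ by at most $r_j$. Also $p\le3r_j$. So the first estimate in \eqref{urnprops} holds for $W$ as well. By \eqref{openedges}, step $j$ therefore increases $r_j-W_j[a_i]$ by $Kr_j^2+O(r_j^2)$, which lies in $[r_j^2,2Kr_j^2]$ for large $K$. This difference vanishes at $j=i$, so \eqref{opensums} gives the first assertion. For the second, $|R_i[a_j]|\le\bar r_j+\sum_{l\le n}r_l=o(1)$. Hence $|W_i[a_j]|\le(1-\nu/3+o(1))r_j$, and $r_j\le r_i$.
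\end{proof}

For $i\le n$ put $\mu_i:=M_n[a_i]$. Taking $R=M$ in the lemma shows that $0\le\mu_i\le\rho$.

\subsection{The Main Part Beyond the Opening Segment}
Put $K':=32/\sigma^3+2$ and $x_h:=h^\gamma+h^{\gamma/2}$. For $h\ge h_0-1$ define
\[
\rho_h:=(1+\sigma)\rho\,\frac{x_{h_0}}{x_h},\qquad\tau_h:=\Big(1-\frac{K'}h\Big)\rho_h .
\]
Note that $x_l/x_h\ge l/h$ for $l\le h$. For large $h_0$ and small $\omega$, the sequence $\tau_h$ is decreasing, $\tau_h\ge(1-\nu/4)\rho_h$, and $\rho_h\le h^{-\gamma}$.

Divide the indices $j>n$ into consecutive \emph{epochs} $l=h_0,h_0+1,\dots$. Throughout epoch $l$ the edge is $r=\rho_l\le p/2$. The length of the epoch is the least even integer that is at least $qp/(\alpha r)$, where $\alpha$ is associated with $r$.

We extend $M$ using schemes on pairs $(i,i+1)$. At the middle time $i$, give $(a_i,a_{i+1})$ the unique law with means $(r_i,\bar r_{i+1})$ and no mass on $(-1,-1)$. Dividing by $g_i(a_i)$ preserves total mass, and so does multiplying by $g_{i+1}(a_{i+1})$. This therefore defines a scheme. The covariance at the middle time is $-1+O(r_i)$, so up to errors $O(r_i^2)$ the means are
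\[
(\bar r_i,\ \bar r_{i+1}+\nu r_i)\ \text{ at time }i-1,\qquad(r_i-\nu r_{i+1},\ r_{i+1})\ \text{ at time }i+1 .
\]
Toss a fair coin to decide whether the indices $j>n$ are paired starting from $n+1$ or from $n+2$. In the second case $n+1$ carries the one-index scheme. Given the coin, let $M$ be the product of these schemes and the scheme on the opening segment.

Adjacent edges in or next to epoch $l$ have ratio $1+O(1/l)$, as long as both indices exceed $n$. Averaging over the coin gives, for $i$ in epoch $l$,
\begin{equation}\label{mainmeans}
\mu_i:=M_j[a_i]=\big(\beta+O(l^{-\gamma})\big)r_i\quad(j>i),\qquad|M_j[a_i]|\le(\beta+o(1))r_i\quad(j\le i-2),
\end{equation}
where $\mu_i$ does not depend on $j$. For $i\le n\le j$ we still have $M_j[a_i]=\mu_i$.

\subsection{The Reserve}
Let $H$ be the epoch containing $k$, with $H:=h_0$ if $k\le n$. Let $T:=\lceil8\sigma^{-1}\ln H\rceil$, so that $(1-\sigma/2)^T\le H^{-4}$. We define $R$ up to the end of epoch $H$.

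Each point carries a \emph{label} $h\in\{h_0-1,\dots,H\}$. In epoch $l$, label $h$ is \emph{young} if $h\ge l$, \emph{old} if $l-T\le h<l$, and \emph{retired} otherwise. In the opening segment, label $h_0-1$ is old and all others are young.

Given the label, the signs are independent across \emph{blocks}. An epoch in which the label is young is split into consecutive pairs, and every other block is a single index. This product structure persists under every $R_j$. The \emph{final law} of a block is its law after all of its factors $g_i$ have been applied. It determines the earlier laws of the block, and the conditional mean of $a_i$ varies by only $O(r_i)$ over time. The mass $u_j(h)$ of label $h$ under $R_j$ obeys
\[
u_j(h)=u_{j-1}(h)\big(1+t_jb_j(h)\big),\qquad b_j(h):=R_{j-1}[a_j\mid h]-\bar r_j .
\]
The blocks are specified as follows.
\begin{itemize}
\item \emph{Young labels.} The final mean $d_i(h)$ of $a_i$ is defined by
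\begin{equation}\label{target}
(1-p)\mu_i+p\,d_i(h)=\begin{cases}0,&i\le n,\\ \tau_h,&i>n.\end{cases}
\end{equation}
Thus $|d_i(h)|\le1/2$ for all $i$, and $|d_i(h)|\le r_i/p$ for $i>n$. On a pair with final means $d,d'$, the product of the two signs has final mean $|d+d'|-1$; the four resulting probabilities are nonnegative. For $h\ge h_0$, choose $u_{-1}(h)$ so that label $h$ has mass exactly $\sigma$ at the end of epoch $h$.
\item \emph{Retired labels.} Set $b_j(h)=0$, so that their masses stay fixed.
\item \emph{Old labels.} All use the same value of $b_j(h)$, chosen so that $\sum_hu_{j-1}(h)b_j(h)=0$. Label $h_0-1$ starts with the mass that makes the total equal to one.
\end{itemize}
The last rule makes $R$ a scheme, provided that it is feasible. The next lemma verifies this.

\begin{lemma}\label{masses}
For a suitable $q=q(\nu)\ge1$, the scheme $R$ is well defined and has the following properties.
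\begin{enumerate}
\item[(i)] The young and retired labels always have total mass at most $2\sigma$.
\item[(ii)] If $j$ is in epoch $l$ and $h<l$, then $u_j(h)$ is at most $(1-\sigma/2)^{\min\{l-1-h,\,T\}}/(1-\sigma/4)$ times the mass of $h$ at the start of epoch $h+1$.
\item[(iii)] For $i>n$ and every $j$, the quantity $p\,|R_j[a_i\mid h]|$ is at most $(1+o(1))r_i$ if $h$ is young at index $i$, and at most $4\sigma r_i$ otherwise.
\item[(iv)] $u_k(h)\ge H^{-C}$ for every label $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the young labels, whose masses do not depend on the other rules. Consider a pair $(i,i+1)$ in epoch $l\le h$, with edge $r=\rho_l$ and final means $d,d'$. The ratio $u_{i-1}(h)/u_{i+1}(h)$ is the final mean of $e^{2\delta-\alpha(a_i+a_{i+1})}$. The final mean of $(a_i+a_{i+1})^2$ is $2|d+d'|=O(r/p)$. So \eqref{mainmeans} and \eqref{target} give
\[
\ln\frac{u_{i+1}(h)}{u_{i-1}(h)}=\alpha(d+d')-2\beta\alpha r+O\Big(\frac{r^3}p\Big)=\frac{2\alpha r}p\Big(\frac{\tau_h}{\rho_l}-\beta+O(l^{-\gamma})\Big).
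\]
Consequently, over an initial fraction $\vartheta\in[0,1]$ of epoch $l$, the logarithm of the mass of $h$ changes by
\begin{equation}\label{growth}
q\big[\vartheta(\tau_h/\rho_l-\beta)+O(l^{-\gamma})\big].
\end{equation}
Over the whole epoch this is at least $qy_l$, where $y_l:=x_l/x_h-\beta-Cl^{-\gamma}$. For fixed $h$, the sequence $y_1,\dots,y_h$ is increasing. We claim that
\begin{equation}\label{ysum}
y_l+\dots+y_h\ge c\sqrt N\qquad\text{for }h_0\le l\le h,\quad N:=h-l+1 .
\end{equation}
If $N\le\nu h/4$, each term is at least $l/h-\beta-o(1)\ge\nu/8$. Otherwise put $c':=1/(1+\gamma/2)-\beta>0$. Comparison with an integral gives $h^{-1}\sum_{i\le h}x_i\ge\beta x_h+c'h^{\gamma/2}$. Hence
\[
\frac1N\sum_{i=l}^hy_i\ \ge\ \frac1h\sum_{i=1}^hy_i\ \ge\ \frac{c'}2h^{-\gamma/2}-Ch^{-\gamma}(1+\ln h)\ \ge\ \frac{c'}4h^{-1/2}
\]
for large $h_0$. Since $N>\nu h/4$, this proves \eqref{ysum}, with $c$ independent of $q$.

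Choose $q$ so that $\sum_{N\ge1}e^{-qc\sqrt N}\le1/8$. The labels that are young in an epoch then have total mass at most $\sigma/8$ at its start, and between $\sigma$ and $9\sigma/8$ at its end. By \eqref{growth}, the mass of such a label during the epoch is at most $1+o(1)$ times the sum of its two endpoint masses. So the young mass never exceeds $3\sigma/2$. This also holds in the opening segment, where by \eqref{opensums} each young mass varies by a factor $1+o(1)$.

We now proceed through the opening segment and the epochs in order, with the induction hypothesis that the retired mass is at most $\sigma/8$. This gives (i) in the current epoch or segment. The common value of $b_j$ on the old labels therefore satisfies
\[
|b_j|\le\frac{2\sigma}{1-2\sigma}\max_{h\text{ young}}|b_j(h)|\le3\sigma\max_{h\text{ young}}|d_j(h)|+O(r_j).
\]
Thus $|\bar r_j+b_j|<1$, the rule is feasible, and (iii) follows.

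Within an epoch all old masses are multiplied by a common factor. Over any initial part of the epoch this factor lies in $[1-2\sigma,\ 1/(1-\sigma/4)]$. Over the whole epoch it is at most $(1-\sigma)/(1-\sigma/4)\le1-\sigma/2$. A label retires after $T$ such epochs, with mass at most $H^{-4}$. So the retired mass in the next epoch is at most $H^{-3}\le\sigma/8$. This completes the induction and proves (ii).

Finally, $u_k(H)\ge c$ by \eqref{growth} and \eqref{opensums}. Every other label has $u_k(h)\ge\sigma(1-2\sigma)^T$. This proves (iv).
\end{proof}

\subsection{The Scheme is a Run of AdaBoost}
\begin{proof}[Proof of Proposition~\ref{scheme}]
We start with (b). Lemma~\ref{opening} covers $i,j\le n$, and three cases remain.\medskip

\noindent\emph{Case 1: $j<i$ and $i>n$.} Labels that are young at $i$ are young at $j$. For $j\le i-2$, \eqref{mainmeans} and Lemma~\ref{masses}(i),(iii) therefore give
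\[
|W_j[a_i]|\le(\beta+6\sigma+o(1))r_i=(1-\nu/5+o(1))r_i .
\]
The same bound holds for $j=i-1$, where $W_j[a_i]=\bar r_i$. Since $r_i\le(1+\sigma)r_j$, we obtain $|W_j[a_i]|\le(1-\nu/10)r_j$.\medskip

In the other two cases $i<j$, and $j$ lies in some epoch $l$. The block containing $i$ has then reached its final law. Hence
\begin{equation}\label{average}
W_j[a_i]=\sum_hu_j(h)e_i(h),\qquad e_i(h):=(1-p)\mu_i+p\cdot(\text{final mean of $a_i$ given $h$}).
\end{equation}

\noindent\emph{Case 2: $i\le n<j$.} Here \eqref{average} also holds at time $n$, and $e_i(h)=0$ for $h\ge h_0$ by \eqref{target}. So $W_j[a_i]=W_n[a_i]\,u_j(h_0-1)/u_n(h_0-1)$, and $0\le W_n[a_i]\le\rho$. For $h_0\ge2/\sigma$ we have
\[
\frac{r_j}{(1+\sigma)\rho}\ge\frac{h_0}l\ge(1-\sigma/2)^{\min\{l-h_0,\,T\}} .
\]
Lemma~\ref{masses}(ii) now gives $0\le W_j[a_i]\le r_j/\big((1+\sigma)(1-\sigma/4)\big)\le r_j/(1+\sigma/2)$.\medskip

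\noindent\emph{Case 3: $n<i<j$.} If $h$ is young at $i$, then $e_i(h)=\tau_h$. Otherwise $r_i\le\rho_h$ and $|e_i(h)-\beta r_i|\le(4\sigma+o(1))r_i$, so $0\le e_i(h)\le(1-\nu/4)r_i\le\tau_h$. Hence $0\le W_j[a_i]\le\sum_hu_j(h)\tau_h$. For $h\ge l$ we have $\tau_h\le\tau_l$. For $h=l-s$ with $s\ge1$, we have
\[
\frac{\tau_{l-s}}{\tau_l}\le\frac l{l-s}\le1+\frac{s(s+1)}l,\qquad u_j(l-s)\le2(1-\sigma/2)^{s-1}+2H^{-4},
\]
the latter by Lemma~\ref{masses}(ii). It follows that $\sum_{s\ge1}s(s+1)u_j(l-s)\le32/\sigma^3+1=K'-1$. Thus
\[
0\le W_j[a_i]\le\tau_l\Big(1+\frac{K'-1}l\Big)\le\Big(1-\frac1l\Big)r_j .
\]

Now fix $h_0$ and $\omega$, as functions of $\nu$, so that all preceding estimates hold and all edges are at most $1/4$. From here on constants may depend on them. We have $r_j\ge\rho$ for $j\le n$, and $r_j\ge\rho/l$ in epoch $l\le H\le h_0+k$. So the bounds above imply (b). Part (a) follows from \eqref{opensums} and $n\ge\omega/(2\rho)$.

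For (c), the opening segment and each epoch contribute $O(\rho)$ to $\Lambda_k$. Epoch $l$ has at least $cl^{2\gamma}/\rho$ indices, and the epochs before $H$ contain at most $k$ indices in total. Hence $H\le C(1+k\rho)^{1/(1+2\gamma)}$, and $1+2\gamma=(2+\nu)/(2-\nu)$.

For (d), let $X:=dW_j/dW_k=\prod_{j<i\le k}g_i(a_i)^{-1}$. Partition the space into the two outcomes of the coin in $M$ and the labels of $R$. Conditionally on a cell $E$ of this partition, $X$ is a product of independent factors under $W_k$. The opening segment contributes one factor bounded between positive constants. Every other factor involves at most two adjacent indices $i$ and is $1+O(r_i)$, so its second moment is $1+O(r_i^2)$ times its squared mean. Since $W_k[X\mid E]=W_j(E)/W_k(E)$, we obtain
\[
W_k[X^2]\le Ce^{C\Lambda_k}\sum_E\frac{W_j(E)^2}{W_k(E)}\le Ce^{C\Lambda_k}\max_E\frac{W_j(E)}{W_k(E)} .
\]
The last ratio equals one on the cells of $M$, and is at most $H^C$ on those of $R$ by Lemma~\ref{masses}(iv). This proves (d).
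\end{proof}

It remains to pass to finitely many equally weighted examples. Sampling errors could be amplified from one iteration to the next, so we add rows that correct the edge at every iteration.

\begin{lemma}\label{finite}
Consider a scheme on $0,\dots,k$, where $k\ge1$. Suppose that $|W_j[a_i]|\le r_j-\zeta$ for all $i\ne j$, where $\zeta>0$, and that $W_k[(dW_j/dW_k)^2]\le V$ for $0\le j\le k$. Put $N:=(k+1)Ve^{\Lambda_k}/\zeta$. For every $m\ge N^C$ there is a non-separable sign matrix with $m$ rows and $2(k+1)$ columns, closed under negation, on which Algorithm~\ref{ada} has no ties in iterations $0,\dots,k$ and $f(w^k)\ge r_0/2$.
\end{lemma}
\begin{proof}
Note that $N\ge2$ and $\zeta\le r_j$ for all $j$. We construct columns $0,\dots,k$ and adjoin their negatives. There are $\lceil m^{9/10}\rceil$ control rows and two anchor rows, and the remaining $m'\ge m/2$ rows are sample rows. For any row, let $F_j$ be the sum over $i>j$ of $\alpha_i$ times its entry in column $i$.

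The anchors are negatives of each other, which makes the matrix non-separable. We choose their signs greedily, for $j=k,\dots,0$, so that $|F_j|\le1$ throughout.

Draw the sample rows independently from the law of $(a_0,\dots,a_k)$ under $W_k$, and put $X_j:=dW_j/dW_k$. By Chebyshev's inequality, with probability at least $1-(k+2)^2Vm^{2/3}/m'>0$, all sample averages of $X_j$ and $X_ja_i$ are within $m^{-1/3}$ of $1$ and $W_j[a_i]$ respectively. Fix such a sample. On these rows $e^{-F_j}=e^{\Lambda_j-\Lambda_k}X_j$, and $e^{\Lambda_j-\Lambda_k}\in[1/N,1]$.

We fill in the control rows for columns $j=k,\dots,0$ in turn. Let $\Phi_j$ be the average of $\cosh(2F_j)$ over these rows. The induction hypothesis at $j$ has two parts. First, whatever the unfilled entries are, AdaBoost begins by selecting columns $k,\dots,j+1$, without ties and with edges within $m^{-1/2}$ of $r_k,\dots,r_{j+1}$. Second,
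\[
\Phi_j\le\Big(1+\frac1{k+1}\Big)^{k-j}\exp\Big(C\sum_{i>j}r_i^2\Big)\le N^{O(1)} .
\]
By the first part, the current unnormalized weight of each row is $e^{-F_j}(1+O(km^{-1/2}))$. So, conditionally on the non-control rows, every column $i$ has edge $W_j[a_i]+O(m^{-1/3})$. Over the control rows, $e^{-2F_j}$ has average at most $2\Phi_j$, and $e^{-F_j}$ has average between $(2\Phi_j)^{-1/2}$ and $(2\Phi_j)^{1/2}$. Their total normalized weight $\pi$ is therefore within a factor $N^{O(1)}$ of $m^{-1/10}$. The sum of their squared normalized weights is at most $m^{-11/10}N^{O(1)}$.

Give the control rows independent signs in column $j$, with common mean $b$ chosen so that the expected edge of the column is exactly $r_j$. This is possible because it requires only $|b-r_j|=O(m^{-1/3}/\pi)\le\zeta\le r_j$. The edge then deviates from $r_j$ by more than $m^{-1/2}$ with probability at most $m^{-1/10}N^{O(1)}<1/(k+2)$. The expectation of $\Phi_{j-1}$ is at most
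\[
\Phi_j\big(\cosh2\alpha_j+|b|\sinh2\alpha_j\big)\le\Phi_je^{Cr_j^2}.
\]
By Markov's inequality, $\Phi_{j-1}$ is at most $1+1/(k+1)$ times its expectation with probability at least $1/(k+2)$. So some choice of signs meets both requirements.

Every other column $i$ has absolute edge at most $r_j-\zeta+O(m^{-1/3})+2\pi<r_j-\zeta/2$, and $m^{-1/2}<\zeta/2$. Hence column $j$ is the unique choice, which completes the induction. At $j=0$ the edge is at least $r_0-m^{-1/2}\ge r_0/2$.
\end{proof}

\begin{theorem}\label{lower}{\bf (The Last-Iterate Guarantee is Tight)}
For every $\nu\in(0,1]$ there are $c,C>0$ with the following property. For all $k\ge1$ and $m\ge(k+1)^C$, there is a non-separable data set with $m$ examples and $2(k+1)$ binary base classifiers, closed under negation, on which Algorithm~\ref{ada} has no ties in iterations $0,\dots,k$ and
\[
\|\nabla L(\lambda^k)\|_\infty\ge c\,\Psi_\nu(k,m).
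\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{scheme} with
\[
\rho:=c_*\min\Big\{1,\ \big((\ln m)^{2+\nu}/k^{2-\nu}\big)^{1/4}\Big\},
\]
where the constant $c_*\le\omega$ is chosen below. Part (a) gives $r_0\ge c\,c_*\Psi_\nu(k,m)$. Part (c) gives
\[
\Lambda_k\le C+C(\rho^4k^{2-\nu})^{1/(2+\nu)}\le C+Cc_*\ln m .
\]
Also $\rho\ge c_*/\sqrt k$ for $m\ge3$. By parts (b) and (d), the quantity $N$ of Lemma~\ref{finite} therefore satisfies
\[
\ln N\le Cc_*\ln m+C\ln\big((k+1)/c_*\big),
\]
with $C$ independent of $c_*$. Choose $c_*$ small, and then the exponent in $m\ge(k+1)^C$ large. Lemma~\ref{finite} then applies and yields the data set.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} can be read as iteration counts. Classical AdaBoost first reaches an edge below $\varepsilon$ within $O(\ln(m)/\varepsilon^2)$ iterations. In the worst case, the edge stays below $\varepsilon$ only after $\Theta(\ln^3(m)/\varepsilon^{16/3})$ iterations, for small $\varepsilon$ and $m\ge\varepsilon^{-C}$. Shrinkage helps, since the exponent $(2-\nu)(4-\nu)/16$ increases to $1/2$ as $\nu\to0$. However, no fixed $\nu$ attains the exponent $1/2$, which the constant step-size of~\cite{FGM} does attain up to a logarithm (Proposition~\ref{constant}).

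The hard data set depends on $k$, and its size grows with $k$. Some such growth is necessary. For fixed $m$ there are only finitely many sets of columns, so for $\nu=1$ the $O(1/k)$ loss bound of~\cite{MRS} gives a last edge of order at most $k^{-1/2}$, with a constant depending on $m$. We have not tried to optimize the exponent in the condition $m\ge(k+1)^C$.

\appendix
\section{Appendix}
The scheme on the opening segment is an urn process with negative feedback, of the kind introduced by B.~Friedman~\cite{Urn}, recentred at each step.

\begin{lemma}\label{urn}
Let $c_j,\theta_j$ be as in \eqref{cj}. There is $\eta=\eta(\nu)\in(0,1)$ with the following property. If $0<r_j\le\eta c_j$ for $j\le n$ and $r_{j+1}\ge(1-c_j)r_j$ for $j<n$, then some scheme $M$ on $0,\dots,n$ satisfies \eqref{urnprops}.
\end{lemma}
\begin{proof}
Let $b_0=\pm1/3$ with equal probability. Given $b_0,a_0,\dots,a_{j-1}$, let $a_j$ have conditional mean $\bar r_j+b_j$. This conditional law is the same under each of $M_{-1},\dots,M_{j-1}$. Put
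\begin{equation}\label{brec}
b_{j+1}:=(1-\theta_j)b_j-\theta_ja_j-M_j\big[(1-\theta_j)b_j-\theta_ja_j\big].
\end{equation}
Then $M_{j-1}[b_j]=0$ for every $j$, so $M$ is a scheme as long as $|\bar r_j+b_j|\le1$. In this proof variances and covariances refer to $M$. Let
\[
v_j:=\Var_{j-1}(b_j),\qquad\kappa_{ij}:=-\Cov_{j-1}(b_j,a_i)=-\Cov_{j-1}(a_j,a_i)\quad(i<j),
\]
and let $\Delta_j$ be the largest of $|v_j-c_j|$ and $|\kappa_{ij}-c_j|$, $i<j$. We prove by induction that, for an absolute constant $C_0$,
\begin{equation}\label{urnind}
|b_j|\le1-c_j,\qquad\Delta_j\le2C_0r_j .
\end{equation}
Both hold at $j=0$. They imply that $|\bar r_j+b_j|\le1$ and, for small $\eta$, that $v_j\le2c_j$.

In the inductive step we drop the subscript $j$ from all symbols except $c_j$. We have $\frac32c_j\le\theta\le\min\{2c_j,\frac16\}$, and direct calculation gives
\begin{equation}\label{identities}
c_{j+1}=(1-2\theta)c_j=\theta-(1-\theta)c_j=(1-\theta)(1-3\theta)c_j+\theta^2 .
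\end{equation}
The constant subtracted in \eqref{brec} is $(1-\theta)tv-\theta r$, whose absolute value is at most $\theta r$. Hence $1-|b_{j+1}|\ge(1-\theta)c_j-\theta r\ge c_{j+1}$, which is the first part of \eqref{urnind}.

For the second part put $\tilde a:=a_j-\bar r$ and $Y:=(1-\theta)b-\theta\tilde a$, which differs from $b_{j+1}$ by a constant. Under $M_{j-1}$ we have $\Cov(b,\tilde a)=v$ and $\Var(\tilde a)=1-\bar r^2$. Therefore
\begin{align*}
\Var_{j-1}(Y)&=(1-\theta)(1-3\theta)v+\theta^2(1-\bar r^2),\\
-\Cov_{j-1}(Y,a_i)&=(1-2\theta)\kappa_{ij}\qquad(i<j),\\
-\Cov_{j-1}(Y,a_j)&=\theta(1-\bar r^2)-(1-\theta)v .
\end{align*}
By \eqref{identities}, each of these is within $(1-\theta)\Delta_j+O(r^2c_j)$ of $c_{j+1}$.

Passing from $M_{j-1}$ to $M_j$ changes each of them by $O(rc_j)$. For the variance this holds because the density is $1+O(r)$. For the covariances put $Z:=a_i-M_{j-1}[a_i]$. The change is exactly
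\[
t\,M_{j-1}[\tilde aYZ]-t^2M_{j-1}[\tilde aY]\,M_{j-1}[\tilde aZ],
\]
and $M_{j-1}[\tilde aY]=O(c_j)$. If $i<j$, conditioning on $b_0,a_0,\dots,a_{j-1}$ gives
\[
M_{j-1}[\tilde aYZ]=M_{j-1}\big[\big((1-\theta)b^2-\theta\tilde a^2\big)Z\big]=O(c_j).
\]
If $i=j$, the identity $\tilde a^2=1-\bar r^2-2\bar r\tilde a$ gives $M_{j-1}[\tilde a^2Y]=-2\bar rM_{j-1}[\tilde aY]=O(c_j)$. We conclude that $\Delta_{j+1}\le(1-\theta)\Delta_j+C_0rc_j$ for an absolute constant $C_0$. By the induction hypothesis this is at most $2C_0r(1-c_j)\le2C_0r_{j+1}$, which proves \eqref{urnind}.

By \eqref{tilt}, $M_j[a_i]-M_{j-1}[a_i]=-t_j\kappa_{ij}=-\nu c_jr_j+O(r_j^2)$. This is the first assertion of \eqref{urnprops}.

For the second, fix $i$ and put $z_j:=M_i[b_j]$ for $j>i$. Then $M_i[a_j]=\bar r_j+z_j$ and $z_{i+1}=0$. Taking expectations in \eqref{brec} gives
\[
z_{j+1}=(1-2\theta_j)z_j+t_j\big[\theta_j(1-\bar r_j^2)-(1-\theta_j)v_j\big].
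\]
The bracket equals $c_{j+1}+O(r_j)$, and $\frac23c_j\le c_{j+1}\le c_j$. For small $\eta$ the last term therefore lies in $[0,\frac43\nu r_jc_j]$. If $0\le z_j\le\frac23\nu r_j$, then
\[
0\le z_{j+1}\le\tfrac23\nu r_j(1-3c_j+2c_j)\le\tfrac23\nu r_{j+1},
\]
and the second assertion follows by induction.
\end{proof}

\end{document}
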